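# Minimax Setpoint Tracking with Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator that tracks a power setpoint with $N$ flexible loads can often measure only their total response. Lesage-Landry and Taylor bounded the regret of this problem over $T$ rounds by $O(T^{3/4})$. We determine the minimax regret at every horizon, up to logarithmic factors. For loads with known power ratings it is $B\min\{T,\,N^{1/3}T^{2/3},\,N\sqrt T\}$, where $B$ bounds the loss. The best general result on bandit convex optimization gives $\tilde O(BN^{3/2}\sqrt T)$. Without ratings, we prove matching upper and lower bounds in terms of one parameter, which measures how concentrated the response can be. Our algorithms run in polynomial time.**

## I. Introduction

Flexible loads can offset the fluctuations of renewable generation if their total consumption follows a setpoint. An individual load's response to a command is uncertain and changes over time, and it is often not metered.

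Lesage-Landry and Taylor [1] model this task as online convex optimization, with a squared tracking error and two regularizers. In their bandit setting the aggregator sees only the total adjustment. Their main theorem gives a regret of order $BN^{3/2}T^{3/4}$ for an algorithm called `BCOGD`.

Like general bandit methods, `BCOGD` uses each measurement only to evaluate the loss. However, the measurement is linear in the command. By giving up tracking for one round, the aggregator can read the response along any direction, free of the noise created by its operating point. We show that occasional probes of this kind lead to the optimal regret. Table I compares the bounds.

| Method | Loads | Regret divided by $B$ |
|---|---|---|
| `BCOGD` [1] | bounded loss | $N^{3/2}T^{3/4}$ |
| Online Newton step [3] | bounded loss | $N^{3/2}\sqrt T$ |
| This work | bounded loss | $\min\{T,(NT)^{2/3},N^{5/4}\sqrt T\}$ |
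| This work, with matching lower bound | known ratings | $\min\{T,N^{1/3}T^{2/3},N\sqrt T\}$ |

Table I. Regret for setpoint tracking, up to logarithmic factors.

### A. Related work

The analysis in [1] combines composite mirror descent [4] with the one-point gradient estimator of [5]. It was extended to mixed types of feedback in [2].

For general convex losses, Bakhtiari et al. [3] recently proved a regret of $\tilde O(N^{3/2}\sqrt T)$. Rajaraman and Han [6] showed that order $N^{4/3}\sqrt T$ is unavoidable for such losses on a ball with noisy evaluations. Efficient methods for structured losses reach $\tilde O(N^{16}\sqrt T)$ for convex quadratics [7] and $\tilde O(N^{5/2}\sqrt T)$ for bandit linear regression [8]. The $\tilde O(N\sqrt T)$ bound of [9] for ridge functions requires a direction that never changes. The pseudo-one-dimensional model of [10] would require access to the individual responses.

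We borrow several techniques. Dedicated exploration rounds appear in [11], and sampling guided by a barrier in [12]. The sampling ellipsoid is shrunk using known curvature in [13] and using estimated curvature in [3], [7], [8]. Our spherical matrix estimator is standard and is used, for example, in [14]. Our lower bounds use a noise-carrying coordinate, as in [15]. One of them also uses an adversary that refines a hidden subspace, an idea from [14]; see also [6].

### B. Contributions

The closest results are [1], whose problem we study, and [3], which gives the best previous $\sqrt T$ bound for it that we know of. The result of [3] covers all convex losses, tolerates measurement noise and holds with high probability. Ours hold in expectation, and use the squared loss and the exact aggregate measurement of [1]. Our contributions are as follows.

- We describe fleets by a parameter $\kappa\in[1,N]$. Rated loads have $\kappa=1$, and the boundedness hypothesis of [1] always permits $\kappa=N$ (Section III).
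- We give two probing algorithms that together achieve regret $\tilde O(BM(\kappa))$ (Section IV), where
$$M(\kappa)=\min\{T,\ (\kappa N)^{1/3}T^{2/3},\ \kappa^{1/4}N\sqrt T\}.$$
- We prove that this rate is optimal up to logarithmic factors for all $N\ge2$, $T$ and $\kappa$ (Section V).

## II. Background

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. The letter $C$ denotes universal constants that may change between occurrences. Throughout,
$$\Lambda=16\ln(2NT)>11 .$$

### A. Mirror descent with a barrier

Let $\Phi(x)=-\sum_i\ln\big(x(i)(1-x(i))\big)$ on $(0,1)^n$. Let $D_\psi(y,x)=\psi(y)-\psi(x)-\nabla\psi(x)^\top(y-x)$.

**Lemma 1.** *Let $\psi$ be $\Phi$ plus a convex quadratic. Let $H=\nabla^2\psi(x)$ and $x^+=\arg\min_y\{\eta g^\top y+D_\psi(y,x)\}$. If $\eta\|g\|_{H^{-1}}\le1/2$, then for all $\bar x\in(0,1)^n$,*
$$D_\psi(\bar x,x^+)-D_\psi(\bar x,x)\le-\eta g^\top(x-\bar x)+\eta^2\|g\|_{H^{-1}}^2 .$$

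*Proof.* By the three-point identity, the left side equals $-\eta g^\top(x-\bar x)+\eta g^\top(x-x^+)-D_\psi(x^+,x)$. Put $r=\|x^+-x\|_H$ and $k=\eta\|g\|_{H^{-1}}$. Self-concordance gives $D_\psi(x^+,x)\ge r-\ln(1+r)$ [16, Theorem 4.1.7]. Finally, $kr-r+\ln(1+r)\le-k-\ln(1-k)\le k^2$. □

### B. Probabilistic tools

Let $z$ be bounded and symmetric with $\mathbb E[zz^\top]=I$. For a quadratic $\phi$ and $S\succ0$, the terms of odd degree in $z$ cancel, so
$$\mathbb E[\phi(x+Sz)S^{-1}z]=\nabla\phi(x).\tag{1}$$
The spherical case is [1, Lemma 2].

If $\omega$ is uniform on the unit sphere of $\mathbb R^n$, the even moments of $\sqrt n\,\omega(1)$ are at most those of a standard Gaussian. Hence
$$\mathbb P\big(n\,\omega(1)^2>\Lambda\big)\le2e^{-\Lambda/2},\qquad \mathbb E\,e^{n\omega(1)^2/4}\le\sqrt2 .\tag{2}$$

**Lemma 2** (Matrix Freedman inequality [17])**.** *Let $Y_t$ be a martingale of symmetric $N\times N$ matrices, starting at zero, with increments of norm at most $b$. Let $V_t$ be the sum of the conditional expectations of its first $t$ squared increments. Then, for $k,v>0$,*
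$$\mathbb P\big(\exists t:\lambda_{\max}(Y_t)\ge k,\ \|V_t\|\le v\big)\le N\exp\Big(-\frac{k^2/2}{v+bk/3}\Big).$$

## III. Problem formulation

### A. Loss function and feedback

Let $\mathcal K=[-1,1]^N$. In round $t$ the environment draws a setpoint $s_t$ and a response vector $c_t\in\mathbb R^N$, and the aggregator chooses $\mu_t\in\mathcal K$. Both may depend on the past, and they are independent given the past. The aggregator then observes only $s_t$ and $y_t=c_t^\top\mu_t$. As in [1], the losses are
$$\ell_t(\mu)=(s_t+c_t^\top\mu)^2,\qquad F_t(\mu)=\ell_t(\mu)+\lambda\|\mu\|_1+\rho\Big\|\frac{\mu_1+\dots+\mu_{t-1}+\mu}{t}\Big\|^2,$$
with $\lambda,\rho\ge0$. The regret is
$$R_T=\max_{\mu\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(F_t(\mu_t)-F_t(\mu)\big).$$

### B. Load models

The aggregator knows $B>0$, $\kappa\in[1,N]$, and a positive diagonal weight matrix $W$ of trace one. We assume $\lambda N\le B$ and $\rho N\le B$. The class $\mathcal E(B,\kappa)$ consists of the environments that satisfy, in every round:

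- **(A1)** $s_t^2\le B$, and $\mathbb E[\ell_t(\mu)^2\mid\text{past}]\le B^2$ for each $\mu\in\mathcal K$;
- **(A2)** $c_t^\top W^{-1}c_t\le\kappa B$.

*1) Bounded losses:* Suppose $F_t\le B$ on $\mathcal K$, as in [1, Theorem 1]. Then (A1) holds, and $F_1(\mathbf 1)\le B$ gives the conditions on $\lambda$ and $\rho$. Averaging $\ell_t$ over the vertices of $\mathcal K$ gives $\|c_t\|^2\le B$. Thus (A2) holds with $W=I/N$ and $\kappa=N$.

*2) Rated loads:* Suppose $|s_t|\le\bar s$ and $|c_t(i)|\le\bar c(i)$ for known positive ratings. Take
$$W_{ii}=\frac{\bar c(i)}{\|\bar c\|_1},\qquad B=\max\{(\bar s+\|\bar c\|_1)^2,\lambda N,\rho N\}.$$
Then the assumptions hold with $\kappa=1$, however unequal the ratings are. This $B$ does not exceed the largest loss that the ratings allow. The fleet simulated in [1] is of this type.

### C. Regularizers

In the proofs of the upper bounds we rescale so that $B=1$. Let $f_t=\ell_t+\lambda\|\cdot\|_1$, and let $R_T^0$ be the regret with $f_t$ in place of $F_t$. By (A1), any single round adds at most $2$ to $R_T^0$.

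Changing $\mu$ moves the running mean by at most $2\sqrt N/t$, and that mean has norm at most $\sqrt N$. The last term of $F_t$ therefore varies by at most $4\rho N/t$ over $\mathcal K$. For every algorithm,
$$R_T\le R_T^0+4(1+\ln T).\tag{3}$$
We may thus leave the mean regularizer out of the updates.

The estimate behind (3) holds on every sample path. If the sequence $(s_t,c_t)$ is fixed in advance, our upper bounds therefore also hold for the expected regret against the best decision in hindsight.

## IV. Bandit feedback

To *probe* a vector $v\in\mathbb R^N$ means to deploy $v/\max\{1,\|v\|_\infty\}\in\mathcal K$ and rescale the measurement. This reveals $c_t^\top v$ and $\ell_t(v)$, even when $v\notin\mathcal K$. In both algorithms, a variable that is not updated keeps its value.

### A. Short horizons

The algorithm in Fig. 1 estimates gradients with probes and explores at no other time. Its update is a soft threshold followed by clipping, which takes $O(N)$ operations.

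> **Parameters:** $\gamma=(\kappa N/T)^{1/3}$ and $\eta=(32\gamma T\kappa N)^{-1/2}$.
>
> **Initialization:** $\bar\mu_1=0$.
>
> **In round $t$:** with probability $1-\gamma$, deploy $\bar\mu_t$. Otherwise:
> 1. Draw $z_t$ uniformly from $\{\pm1\}^N$ and probe $v_t=\bar\mu_t+(\kappa W)^{-1/2}z_t$.
> 2. Set $g_t=\ell_t(v_t)(\kappa W)^{1/2}z_t$.
> 3. Set $\bar\mu_{t+1}=\arg\min_{\mu\in\mathcal K}\{\eta g_t^\top\mu+\eta\lambda\|\mu\|_1+\frac12\|\mu-\bar\mu_t\|_W^2\}$.

Fig. 1. Setpoint tracking with gradient probes.

**Proposition 1.** *If $T\ge\kappa N$, the algorithm in Fig. 1 has $R_T^0\le8(\kappa N)^{1/3}T^{2/3}$.*

*Proof.* Fix $\mu\in\mathcal K$. In a probing round, optimality of $\bar\mu_{t+1}$ gives the usual inequality [4]
$$g_t^\top(\bar\mu_t-\mu)+\lambda\|\bar\mu_{t+1}\|_1-\lambda\|\mu\|_1\le\frac{\|\mu-\bar\mu_t\|_W^2-\|\mu-\bar\mu_{t+1}\|_W^2}{2\eta}+\frac\eta2\|g_t\|_{W^{-1}}^2 .$$
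Sum over the probing rounds. The iterate starts at zero and moves only in these rounds, so we may replace $\|\bar\mu_{t+1}\|_1$ by $\|\bar\mu_t\|_1$ in the sum.

By (1), $g_t$ is unbiased for $\nabla\ell_t(\bar\mu_t)$. By (A2), $\mathbb E(c_t^\top(\kappa W)^{-1/2}z_t)^4\le3$. Together with (A1) and $(a+b)^4\le8(a^4+b^4)$, this gives $\mathbb E\|g_t\|_{W^{-1}}^2\le32\kappa N$. By convexity and $\|\mu\|_W\le1$,
$$\gamma\,\mathbb E\sum_t\big(f_t(\bar\mu_t)-f_t(\mu)\big)\le\frac1{2\eta}+16\eta\gamma T\kappa N=\sqrt{32}\,\gamma^2T .$$
The probes cost at most $2\gamma T$ more. Hence $R_T^0\le8\gamma T$. □

### B. Long horizons

A $\sqrt T$ rate calls for estimating gradients while tracking. The perturbations used for this must be small along directions in which the accumulated loss is strongly curved. We now use the probes only to learn that curvature.

To remove the kink in $\|\cdot\|_1$, write $\mu=Px$ with $P=[I,-I]$ and $x\in[0,1]^{2N}$. Then $\|Px\|_1\le\mathbf 1^\top x$. Set
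$$\Delta=\Lambda\kappa^{1/4}N\sqrt T,\quad\gamma=\frac\Delta T,\quad\eta=\frac{\kappa^{1/4}}{\sqrt T},\quad\theta=\frac N\Delta,\quad a=100\sqrt\kappa\,\Delta .$$
We assume $T\ge\Lambda^6N^4/\sqrt\kappa$, which implies
$$\theta\le\eta\le\frac{\sqrt\kappa}{\Lambda^3N^2},\qquad\gamma\le\frac12 .\tag{4}$$

The algorithm in Fig. 2 keeps an estimate $A_t$ of $I+\sum_{j<t}b_jb_j^\top$, where $b_t=(aW)^{-1/2}c_t$. Its regularization function and local metric are
$$\psi_t(x)=\Phi(x)+\frac{\theta a}2\|W^{1/2}Px\|_{A_t}^2,\qquad H_t=\nabla^2\psi_t(x_t).$$
We call round $t$ *live* if $A_t\succeq I/2$.

> **Initialization:** $x_1=\frac12\mathbf 1$ and $A_1=I$.
>
> **In round $t$:** if the round is not live, deploy $0$. Otherwise, probe with probability $\gamma$ and track with probability $1-\gamma$.
>
> **Probe.**
> 1. Draw $\omega_t$ uniformly from the unit sphere of $\mathbb R^N$ and probe $v_t=W^{-1/2}A_t^{-1/2}\omega_t$.
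> 2. Set $\delta_t=N(c_t^\top v_t)^2/(2a\gamma)$ and $X_t=\delta_t\big((N+2)\omega_t\omega_t^\top-I\big)$.
> 3. Set $A_{t+1}=A_t^{1/2}(I+X_t)A_t^{1/2}$.
>
> **Track.**
> 1. Draw uniformly random orthonormal bases $(o_j)$ of $\mathbb R^{2N}$ until all points $x_t\pm\sqrt{2N}(\Lambda H_t)^{-1/2}o_j$ lie in $[0,1]^{2N}$.
> 2. Draw $z_t$ uniformly from $\{\pm\sqrt{2N}o_j\}$ and deploy $\mu_t=P\big(x_t+(\Lambda H_t)^{-1/2}z_t\big)$.
> 3. Set $g_t=\ell_t(\mu_t)(\Lambda H_t)^{1/2}z_t+\lambda\mathbf 1$.
> 4. Set $x_{t+1}=\arg\min_x\{\eta g_t^\top x+D_{\psi_t}(x,x_t)\}$.

Fig. 2. Setpoint tracking with curvature probes.

Since $H_t\succeq\nabla^2\Phi(x_t)$, we have $(H_t^{-1})_{ii}\le\min\{x_t(i),1-x_t(i)\}^2$. By (2), a basis is rejected with probability at most $8N^2e^{-\Lambda/2}\le1/2$. A round therefore needs $O(N^3)$ expected operations of linear algebra and one smooth convex minimization.

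Put $u_t=A_t^{-1/2}b_t$ in live rounds and $u_t=0$ otherwise. The next lemma shows that about $\Delta$ probes suffice to control the curvature estimate.

**Lemma 3** (Curvature estimate)**.** *Every $A_t$ is positive definite. In a live round, $A_{t+1}-A_t$ has mean $b_tb_t^\top$ given the past and $(s_t,c_t)$. Moreover,*
$$\mathbb E\sum_t\|u_t\|^2\le N\Lambda,\qquad\mathbb P(\text{some round is not live})\le3/T .$$

**Proposition 2.** *If $T\ge\Lambda^6N^4/\sqrt\kappa$, the algorithm in Fig. 2 has $R_T^0\le13\Delta$.*

These two results are proved in Appendices A and B.

### C. Regret bound

**Theorem 1** (Regret with aggregate feedback)**.** *For all $N$, $T$ and $\kappa\in[1,N]$, there is a polynomial-time algorithm that, in every environment of $\mathcal E(B,\kappa)$, satisfies*
$$R_T\le14B\min\big\{T,\ (\kappa N)^{1/3}T^{2/3},\ \Lambda\kappa^{1/4}N\sqrt T\big\}.$$

*Proof.* If the first term is smallest, always deploy $0$. If the second is smallest, then $T\ge\kappa N$, and we combine Proposition 1 with (3) and $4(1+\ln T)\le6T^{2/3}$. If the third is smallest, then $T\ge\Lambda^6N^4/\sqrt\kappa$, and we combine Proposition 2 with (3) and $4(1+\ln T)\le\Delta$. □

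Taking $\kappa=N$ and $\kappa=1$ gives the last two rows of Table I.

## V. Lower bounds

All three regimes of Theorem 1 are unavoidable, even without regularizers.

**Theorem 2** (Minimax lower bounds)**.** *There is a universal $k>0$ with the following property. Let $N\ge2$, $T\ge1$, $B>0$, $\kappa\in[1,N]$, $W=I/N$ and $\lambda=\rho=0$. For every algorithm:*

*(a) some environment in $\mathcal E(B,1)$, with equally rated loads, a constant setpoint and i.i.d. response vectors, gives $R_T\ge kBM(1)$;*

*(b) some environment in $\mathcal E(B,\kappa)$ gives $R_T\ge kBM(\kappa)/\Lambda$.*

The two parts are proved in Appendices C and D. In both, half of the loads share a noisy response and must be dispatched to track well. Measurements free of that noise are therefore costly. In (b), the best command for the other half lies along a hidden direction of almost no curvature. The environment changes this direction whenever the aggregator comes close to finding it.

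**Remark 1.** The environment in (b) is adaptive, and it satisfies (A1) without having losses uniformly bounded by $B$. We do not claim that $N^{5/4}$ is optimal for the smaller class of uniformly bounded losses. Part (a) has neither restriction.

## VI. Conclusion

We have determined the minimax regret of setpoint tracking from aggregate measurements, up to logarithmic factors. For rated loads it grows as $N^{1/3}T^{2/3}$ when $N\le T\le N^4$, and as $N\sqrt T$ afterwards. Probes estimate gradients in the first regime and curvature in the second. Rescaling a probe would amplify meter noise, so our analysis does not cover noisy meters.

## Appendix

Symbols introduced in one section of the appendix are local to it unless stated otherwise.

### A. Proof of Lemma 3

Let $\mathbb E_t$ denote expectation given the past and $(s_t,c_t)$. Set $\delta_t=0$ and $X_t=0$ in rounds without a probe. Put
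$$\varepsilon=\frac{N^2\kappa}{a\gamma}=\frac1{100\Lambda^2},\qquad U=\sum_t\|u_t\|^2 .$$

*Moments.* Consider a live round and drop the index $t$. By (A2), $\|u\|^2\le2\kappa/a=2\varepsilon\gamma/N^2$. In a probe, $\delta=N(u^\top\omega)^2/(2\gamma)\le\varepsilon/N$. The eigenvalues of $X$ thus lie in $[-\varepsilon,2\varepsilon]$, and $A_{t+1}\succ0$.

The moments of the sphere give
$$\mathbb E[(u^\top\omega)^2\omega\omega^\top]=\frac{\|u\|^2I+2uu^\top}{N(N+2)},\qquad\mathbb E[(u^\top\omega)^4\omega\omega^\top]=\frac{3\|u\|^4I+12\|u\|^2uu^\top}{N(N+2)(N+4)}.$$
Using these identities, their traces, and $X^2=\delta^2(N(N+2)\omega\omega^\top+I)$, we find
$$\mathbb E_tX=uu^\top,\qquad\mathbb E_t\delta=\frac{\|u\|^2}2,\tag{5}$$
$$\mathbb E_t\delta^2\le\frac{3\|u\|^4}{4\gamma}\le\frac{3\varepsilon\|u\|^2}{2N^2},\qquad\mathbb E_tX^2\preceq\frac{5N\|u\|^4}{\gamma}I\preceq\frac{10\varepsilon\|u\|^2}NI.\tag{6}$$
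The first identity in (5) gives $\mathbb E_t[A_{t+1}-A_t]=b_tb_t^\top$.

*The sum $U$.* We have
$$\ln\det(I+X)\ge\operatorname{tr}X-\operatorname{tr}X^2\ge\zeta:=2\delta-4N^2\delta^2 .$$
Since $\zeta^2\le5N^2\delta^2\le1$, it follows that $e^{-\zeta}\le1-\zeta+\zeta^2\le1-2\delta+9N^2\delta^2$. By (5) and (6),
$$\mathbb E_t\frac{\det A_t}{\det A_{t+1}}\le1-(1-14\varepsilon)\|u_t\|^2\le e^{-\|u_t\|^2/2}.$$
Consequently $\mathbb E[e^{U/2}/\det A_{T+1}]\le1$.

Also $\det A_{T+1}\le(\operatorname{tr}A_{T+1}/N)^N$, and $\mathbb E\operatorname{tr}A_{T+1}/N\le2T$ because $\|b_t\|\le1$. Jensen's inequality gives $\mathbb EU\le2N\ln(2T)\le N\Lambda$. Two applications of Markov's inequality show that, with probability at least $1-2/T$,
$$U\le2\ln T+2N\ln(2T^2)\le N\Lambda.\tag{7}$$

*Staying live.* Let $Z_t=A_{t+1}^{-1}-A_t^{-1}=A_t^{-1/2}YA_t^{-1/2}$, where $Y=(I+X)^{-1}-I$. The bounds on the eigenvalues of $X$ give $\|Y\|\le2\varepsilon$, $Y\preceq-X+2X^2$ and $Y^2\preceq2X^2$. In a live round $A_t^{-1}\preceq2I$, and in other rounds $Z_t=0$. Therefore
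$$\|Z_t\|\le4\varepsilon,\qquad\mathbb E_tZ_t\preceq\frac{40\varepsilon\|u_t\|^2}NI,\qquad\mathbb E_tZ_t^2\preceq\frac{80\varepsilon\|u_t\|^2}NI .$$

Suppose that (7) holds and some round $t$ is not live. Then $\lambda_{\max}(A_t^{-1})>2$, while $\sum_{j<t}\mathbb E_jZ_j\preceq40\varepsilon\Lambda I\preceq I/2$. The martingale $\sum_j(Z_j-\mathbb E_jZ_j)$ has therefore reached an eigenvalue of at least $1/2$. By Lemma 2 with $b=8\varepsilon$ and $v=80\varepsilon\Lambda$, this event has probability at most $Ne^{-\Lambda/8}\le1/T$. Adding the failure probability of (7) completes the proof. □

### B. Proof of Proposition 2

Fix $\mu^*\in\mathcal K$ and let $\phi_t(x)=\ell_t(Px)+\lambda\mathbf 1^\top x$. Then $f_t(Px)\le\phi_t(x)$ on $[0,1]^{2N}$. Equality holds at the vector $x^*$ formed by the positive and negative parts of $\mu^*$.

Put $\bar x=(1-1/T)x^*+x_1/T$ and $D_t=D_{\psi_t}(\bar x,x_t)\ge0$. Since $\phi_t(x_1)\le2$ and $\nabla\psi_1(x_1)=0$,
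$$\phi_t(\bar x)\le f_t(\mu^*)+2/T,\qquad D_1\le2N\ln T+\theta a/2.\tag{8}$$

*Gradient estimates.* In a tracking round, $g_t$ is unbiased for $\nabla\phi_t(x_t)$ by (1). As $H_t\succeq8I$ and $\lambda\le1/N$,
$$\|g_t\|_{H_t^{-1}}\le\ell_t(\mu_t)\sqrt{2N\Lambda}+1 .$$
By (A1), the second moment of this quantity given the past is at most $4N\Lambda$. By (A2), $\ell_t\le(1+\sqrt\kappa)^2\le4\kappa$ on $\mathcal K$. Hence (4) gives $\eta\|g_t\|_{H_t^{-1}}\le7\Lambda^{-5/2}\le1/2$, and Lemma 1 applies.

*Regret of the iterates.* Let $Q_t=(c_t^\top P(x_t-\bar x))^2$. Because $\phi_t$ is quadratic,
$$\nabla\phi_t(x_t)^\top(x_t-\bar x)=\phi_t(x_t)-\phi_t(\bar x)+Q_t .$$
A tracking round changes only $x_t$, and a probe changes only $A_t$. By Lemma 3, probing contributes exactly $\theta Q_t/2$ to the mean of $D_{t+1}-D_t$ given the past and $(s_t,c_t)$. So in a live round, with expectations conditional on the past,
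$$\mathbb E[D_{t+1}-D_t]\le\mathbb E\Big[-(1-\gamma)\eta\big(\phi_t(x_t)-\phi_t(\bar x)+Q_t\big)+\frac\theta2Q_t\Big]+4\eta^2N\Lambda .$$
The total coefficient of $Q_t$ is nonpositive by (4). Summing over rounds,
$$(1-\gamma)\,\mathbb E\sum_{t\text{ live}}\big(\phi_t(x_t)-\phi_t(\bar x)\big)\le\frac{D_1}\eta+4\eta TN\Lambda.\tag{9}$$

*Cost of the perturbations.* For every $h\in\mathbb R^{2N}$,
$$(c_t^\top Ph)^2\le a\|u_t\|^2\|W^{1/2}Ph\|_{A_t}^2\le\|u_t\|^2\|h\|_{H_t}^2/\theta .$$
Thus $c_t^\top PH_t^{-1}P^\top c_t\le\|u_t\|^2/\theta$. In a tracking round, the mean of $f_t(\mu_t)$ over $z_t$ is then at most $\phi_t(x_t)+\|u_t\|^2/(\Lambda\theta)$. By Lemma 3, these extra terms total at most $N/\theta$ in expectation.

Probes cost at most $2\gamma T$. Rounds that are not live cost at most $2T\cdot3/T=6$. With (8) and (9),
$$R_T^0\le2\gamma T+8+\frac N\theta+\frac{2N\ln T}\eta+\frac{\theta a}{2\eta}+4\eta TN\Lambda\le8+\Big(2+1+\frac18+\frac{50}\Lambda+4\Big)\Delta\le13\Delta .\qquad\square$$

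### C. Proof of Theorem 2(a)

The following notation is shared with Appendix D. Let $d=\lfloor N/2\rfloor\ge N/3$. For a command $\mu$, let $x$ be its first $d$ entries and $p$ the average of the others. We use responses of the form $c=(v,\frac{\xi}{N-d}\mathbf 1)$, for which
$$y=\xi p+v^\top x,\qquad N\|c\|^2\le N\|v\|^2+2\xi^2 .$$
By scaling, it suffices to treat one constant value of $B$. We average over a prior that does not depend on the algorithm, so we may take the algorithm to be deterministic. We write $\bar R_T$ for the averaged regret against the stated comparator.

*Construction.* For a small universal $k_0>0$, set
$$\sigma=\frac1N,\qquad\delta=\min\Big\{1,\max\big\{(k_0/T)^{1/4},(k_0N/T)^{1/3}\big\}\Big\},$$
$$h=\min\{1,\delta/\sigma\},\qquad G=T\sigma\delta hd .$$
If $\delta<1$, then $\delta^2G=k_0d$. If $\delta=1$, then $T/3\le G\le k_0d$. In both cases $\delta^2G\le k_0d$, and $G$ is at least a constant multiple of $M(1)$.

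Draw $\vartheta$ uniformly from $\{\pm1\}^d$. Let the variables $\zeta_t(i)$, $0\le i\le d$, be independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Call their variance $\nu$, so that $0<\nu<1/3$. Set
$$s_t=-3,\qquad\xi_t=1+\zeta_t(0),\qquad v_t(i)=\sigma\big(\delta\vartheta(i)+\zeta_t(i)\big).$$
Every load respects the rating $4/N$, so the environment lies in $\mathcal E(49,1)$.

*Regret.* The expected loss of a command is
$$(3-p-\sigma\delta\vartheta^\top x)^2+\nu p^2+\nu\sigma^2\|x\|^2\ \ge\ 4+\nu+2(1-p)+\nu\sigma^2\|x\|^2-4\sigma\delta\vartheta^\top x .$$
At the comparator $p=1$, $x=h\vartheta$, the expected loss is at most $4+\nu-3G/T$.

Let $S=\mathbb E\sum_t\|x_t\|^2$ and $U=\mathbb E\sum_t(1-p_t)$. Let $\tau_i$ be the total variation distance between the transcript laws under $\vartheta$ and under $\vartheta$ with sign $i$ flipped, averaged over $\vartheta$. Put $\tau=\sum_i\tau_i/d$. By the Cauchy–Schwarz inequality, $\mathbb E[\vartheta(i)x_t(i)]\le(\tau_i\,\mathbb E\,x_t(i)^2)^{1/2}$. Therefore
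$$\bar R_T\ge3G+2U+\nu\sigma^2S-4\sigma\delta\sqrt{TSd\tau}.\tag{10}$$

Suppose that $\bar R_T<G$. Then $2U+\nu\sigma^2S\le4\sigma\delta\sqrt{TSd}$. Together with $S\le Td$, this gives $S\le CTdh^2$, and so
$$\sigma\delta\sqrt{TSd}\le CG,\qquad U+\sigma^2S\le CG.\tag{11}$$

*Information.* Let $\mathsf H^2=1-\int\sqrt{d\mathbb P\,d\mathbb Q}$ be the squared Hellinger distance. The derivative of $\cos(\pi\zeta/2)$ has squared $L^2$ norm $\pi^2/4$ on $[-1,1]$. Translating the vector $\zeta_t$ by $b$ therefore gives $\mathsf H^2\le\pi^2\|b\|^2/8$.

Flipping sign $i$ shifts $y_t$ by $\pm2\sigma\delta x_t(i)$. The same shift results from translating $\zeta_t$ along $(p_t,\sigma x_t)$. By data processing, the distances $\mathsf H_{t,i}^2$ between the two conditional laws of $y_t$ satisfy
$$\sum_i\mathsf H_{t,i}^2\le\frac{5\delta^2\sigma^2\|x_t\|^2}{p_t^2+\sigma^2\|x_t\|^2}\le5\delta^2\big(4\sigma^2\|x_t\|^2+2(1-p_t)\big),$$
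with $0/0=0$. By (11), $\mathbb E\sum_{t,i}\mathsf H_{t,i}^2\le Ck_0d$.

Fix $\vartheta$, $i$ and $r\in(0,1)$. Stop the experiment just before the observation that would make $\sum_t\mathsf H_{t,i}^2$ exceed $r$. Backward induction on the remaining budget shows that the two stopped transcripts have $\mathsf H^2\le r$, and hence total variation distance at most $\sqrt{2r}$. The distance between the full transcripts exceeds this by at most the probability of stopping under $\vartheta$.

Markov's inequality now gives $\tau\le\sqrt{2r}+Ck_0/r$. Taking $r=k_0^{2/3}$ and using (10) and (11), we get $\bar R_T\ge(3-Ck_0^{1/6})G$. For small $k_0$ this contradicts $\bar R_T<G$. □

### D. Proof of Theorem 2(b)

*Parameters.* We choose a small universal $k_1\le1/2$ first and a large universal $K_0$ second. If $T<\kappa N$, replace $\kappa$ by $\max\{1,T/N\}$. This shrinks the class and leaves $M(\kappa)=T$ unchanged. Since $M(\kappa)\le\kappa^{1/3}M(1)$, part (a) covers $\kappa\le K_0\Lambda^3$. We may thus assume $\kappa>K_0\Lambda^3$ and $T\ge\kappa N$, so that $M(\kappa)\ge\kappa N$. Set
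$$\sigma=\frac{\sqrt\kappa}{8N},\qquad R=\sqrt{\frac d\Lambda},\qquad G=\frac{k_1M(\kappa)}\Lambda,$$
$$\beta=\max\Big\{\sigma,\frac{2G}T\Big\},\qquad\epsilon=\frac G{T\beta},\qquad\iota=\frac{\epsilon\beta^2}{\sigma^2R^4}.$$
Then $\epsilon\le1/2$, $\beta\le1/\Lambda$, $R\ge2$, $\sigma^2d\le1/128$ and $\sigma^2R^4\ge\kappa/(576\Lambda^2)\ge288$. The last two terms in the definition of $M(\kappa)$ give $G^2\beta/T\le k_1^2\kappa N/(8\Lambda^2)$. Hence
$$72\iota T\le G/4,\qquad\iota G\le72k_1^2N.\tag{12}$$

*Construction.* Draw $\vartheta$ uniformly from the sphere of radius $R$ in $\mathbb R^d$. The environment keeps an orthogonal projection $\Pi_t$, with $\Pi_1=I$. Write $r_t=\Pi_t\vartheta$, $\hat r_t=r_t/\|r_t\|$ and $m_t=\vartheta-r_t$. Round $t$ is *active* if $\|m_t\|^2\le R^2/2$ and $\operatorname{rank}\Pi_t\ge d/2$.

In an active round, with probability $\epsilon$, draw
$$v_t\sim\mathcal N\big(\beta\hat r_t/R,\ \sigma^2(I-\hat r_t\hat r_t^\top)\big).$$
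In all other cases set $v_t=0$. Let $s_t=-2$ and $\xi_t=\xi_t'-v_t^\top m_t$, with an independent $\xi_t'\sim\mathcal N(1,1)$.

After an active round, let $e_t$ be the unit vector along $\Pi_tx_t$. If $\Pi_tx_t=0$, take a unit vector in the range of $\Pi_t$ determined by $\Pi_t$. Put $Z_t=e_t^\top\vartheta$. The round is a *hit* if $|Z_t|>1$, and then $\Pi_{t+1}=\Pi_t-e_te_t^\top$. After any other round, $\Pi_{t+1}=\Pi_t$.

A hit increases $\|m_t\|^2$ by $Z_t^2>1$. So the rank condition for activity follows from the norm condition, and there are at most $d$ hits.

*Regret.* For a command $(x,p)$ in an active round, put $q=x-pm_t$ and $\alpha=\hat r_t^\top q$. Then $\|q\|\le2\sqrt d$, and the measurement has law
$$(1-\epsilon)\,\mathcal N(p,p^2)+\epsilon\,\mathcal N\big(p+\beta\alpha/R,\ p^2+\sigma^2(\|q\|^2-\alpha^2)\big).\tag{13}$$
The expected loss is
$$2+2(1-p)^2-2(2-p)\frac{\epsilon\beta\alpha}R+\frac{\epsilon\beta^2\alpha^2}{R^2}+\epsilon\sigma^2(\|q\|^2-\alpha^2).$$
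The comparator $(\vartheta,1)$ has $q=r_t$ and $\alpha\in[R/\sqrt2,R]$. Its expected loss is thus at most $2-\epsilon\beta=2-G/T$. In inactive rounds it is optimal. We deal with its feasibility at the end.

For the aggregator's command,
$$\alpha_t=\frac{Z_t\|\Pi_tq_t\|}{\sqrt{R^2-\|m_t\|^2}}.\tag{14}$$
In an active round without a hit, $\alpha_t^2\le2\|q_t\|^2/R^2\le\|q_t\|^2/2$. Completing the square shows that its expected loss is at least $2+\Gamma_t-72\iota$, where
$$\Gamma_t=2(1-p_t)^2+\epsilon\sigma^2\|q_t\|^2/4 .$$
Let $\Gamma$ be the expected sum of $\Gamma_t$ over these rounds, and let $P_0$ be the probability that some round is inactive. Losses in hit rounds are nonnegative, so (12) gives
$$\bar R_T\ge\Gamma+(1-P_0)G-G/4-2d.\tag{15}$$

*Information in one round.* Consider an active round without a hit. We claim that the Kullback–Leibler divergence from (13) to the same law with $\alpha=0$ is at most $C\iota\Gamma_t$. We may assume $q\ne0$.

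Suppose $p<1/2$. Put $V=p^2+\sigma^2\|q\|^2$ and $\chi=\sigma^2\alpha^2/V\le2/R^2\le1/2$. By joint convexity and $\beta\ge\sigma$, the divergence is at most
$$\frac\epsilon2\Big(\frac{\beta^2\alpha^2}{R^2V}-\chi-\ln(1-\chi)\Big)\le\frac\epsilon2\Big(\frac{2\beta^2}{\sigma^2R^4}+\frac4{R^4}\Big)\le3\iota\le6\iota\Gamma_t .$$

Suppose $p\ge1/2$, and apply the map $y\mapsto y/p-1$. Let $n_{b,l}$ be the density of $\mathcal N(b,1+l)$. The first component of both mixtures becomes $n_{0,0}$. Their second components have parameters in $[-2,2]\times[0,1/8]$.

On this rectangle, the map $(b,l)\mapsto n_{b,l}/\sqrt{n_{0,0}}$ is Lipschitz into $L^2$, since its partial derivatives are bounded by $Ce^{-y^2/8}$. Both mixtures dominate $n_{0,0}/2$. The chi-square divergence, which bounds the Kullback–Leibler divergence, is therefore at most
$$C\epsilon^2\Big(\frac{\beta^2\alpha^2}{R^2}+\sigma^4\alpha^4\Big)\le\frac{C\epsilon^2\beta^2\|q\|^2}{R^4}\le C\iota\Gamma_t .$$
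This proves the claim.

*Bounding $P_0$.* Let $\mathbb P$ be the joint law of $\vartheta$, the commands, the hit indicators and the measurements. Define a law $\mathbb Q$ by making two changes:

1. Each active round is declared a hit independently with probability $1/T$.
2. In active rounds without a hit, the measurement is drawn from (13) with $\alpha=0$.

By (14), the record under $\mathbb Q$ depends on $\vartheta$ only through the values $Z_t$ in hit rounds. Given the earlier record and those earlier values, $r_t$ is therefore uniform on a sphere of radius at most $R$ in the range of $\Pi_t$. In an active round this range has dimension at least $d/2$. By (2), the conditional mean of $e^{\Lambda Z_t^2/8}$ is at most $\sqrt2$. It follows that
$$\mathbb E_{\mathbb Q}\,e^{\Lambda\|m_{T+1}\|^2/8}\le\big(1+(\sqrt2-1)/T\big)^T\le e .$$

Now apply the chain rule to $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Each hit contributes $\ln T\le\Lambda/16$, and under $\mathbb P$ there are at most $\|m_{T+1}\|^2$ hits. Each other active round contributes at most $2/T+C\iota\Gamma_t$, and inactive rounds contribute nothing. The Donsker–Varadhan inequality yields
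$$\frac\Lambda8\,\mathbb E\|m_{T+1}\|^2\le1+\mathrm{KL}(\mathbb P\|\mathbb Q)\le3+\frac\Lambda{16}\,\mathbb E\|m_{T+1}\|^2+C\iota\Gamma .$$
By Markov's inequality, $P_0\le32(3+C\iota\Gamma)/d$.

If $\Gamma\le G$, then (12) gives $P_0\le1/2$ for small $k_1$ and large $K_0$. Whether or not $\Gamma\le G$, (15) therefore gives $\bar R_T\ge G/4-2d$. Since $G\ge k_1K_0\Lambda^2N$, we conclude that $\bar R_T\ge G/5$.

*Admissibility.* For a fixed $\mu\in\mathcal K$, the tracking error is conditionally a mixture of Gaussians. Their means have magnitude at most $4$ and their variances are at most $2$. Its fourth moment is thus at most $460$.

Gaussian tail bounds show that, except with conditional probability $3e^{-\Lambda/2}$,
$$N\|c_t\|^2\le N\beta^2/R^2+4N\sigma^2d+2\big(1+\sqrt{2\Lambda}\big)^2\le\kappa .$$
Replace $c_t$ by $0$ whenever $N\|c_t\|^2>\kappa$. The fourth moment is then at most $476<22^2$, so the modified environment lies in $\mathcal E(22,\kappa)$ for every $\vartheta$.

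By (2), $\vartheta\notin[-1,1]^d$ with probability at most $2de^{-\Lambda/2}$. The regret given $\vartheta$ is $O(T)$ in magnitude, so discarding these values changes $\bar R_T$ by $O(1)$. The original and modified runs can be coupled to agree except with probability $3Te^{-\Lambda/2}$. By the Cauchy–Schwarz inequality and the fourth-moment bounds, the modification also changes $\bar R_T$ by $O(1)$. Hence some $\vartheta$ with a feasible comparator gives $R_T\ge G/6$. □
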